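# Should the Policy Gradient Be a Gradient?

Claude

*Autonomous unpublished manuscript*

## Abstract

Most policy gradient implementations discount rewards but not states. Nota and Thomas showed that the resulting update is in general not a gradient, and left open why it works. We prove that it can do something that no gradient can. First, omitting the outer discount gives the update an approximation guarantee like that of temporal-difference learning, valid up to a sharp threshold. Second, we construct tasks that the update solves from every initialization in polynomially many episodes. For *every* objective whose value or gradient can be estimated from on-policy episodes, one of these tasks has an initialization from which local ascent stays near chance level for exponentially long. Thermal noise does not remove the obstruction. Finally, we show that no on-policy update, gradient or not, can both avoid stalling at bad policies on these tasks and come with an efficient guarantee of reaching stationarity on all tasks.

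## 1 Introduction

In *reinforcement learning* (RL), the gradient of the discounted return weights the update at time $t$ by $\gamma^t$ [24]. Practical algorithms usually leave this weight out. Nota and Thomas [18] proved that the remaining update need not be the gradient of any function, and that it can lead to the worst possible policy. They asked whether it has a guarantee like that of *temporal-difference* (TD) learning, and they left its practical success as an open question.

Much of the later theory treats the omission as an error to be bounded, annealed away, or shown harmless for tabular policies. On this view, a true gradient would be at least as good if we could find the right objective. One might try another discount, an entropy or exploration bonus, or a joint loss for the actor and the critic.

We show that no such objective exists in the worst case. Our lower bounds cover every objective that can be estimated from the agent's own episodes, for any continuous parameterization of the policy. They hold on tasks that are easy for the usual update. We then show that the difficulty extends beyond gradients, to any on-policy update with an efficient convergence guarantee.

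## 2 Notation

We consider finite episodic *Markov decision processes* (MDPs) in which every policy terminates almost surely. The initial distribution is $d_0$, the transition function is $P$, and the discount factor is $\gamma\in[0,1)$. Vectors and matrices are indexed by nonterminal states. A policy $\pi$ has transition matrix $P^\pi$ and discounted value functions $V^\pi$ and $Q^\pi$. For a parameterized policy $\pi^\theta$, $\theta\in\Theta$, we write $P^\theta,V^\theta,Q^\theta$. Its expected undiscounted return is $J(\theta)$.

The row vector $d^\theta(s)=\sum_{t\ge0}\Pr(S_t=s\mid\theta)$ counts visits without discounting. Since $d^\theta=d_0+d^\theta P^\theta$,

$$d^\theta P^\theta\le d^\theta. \tag{1}$$

We write $\|f\|_\theta=\sum_s d^\theta(s)|f(s)|$. A norm without a subscript is Euclidean.

For a differentiable policy, the update studied in [18] is

$$F_\gamma(\theta)=\sum_s d^\theta(s)\sum_a\nabla\pi^\theta(s,a)\,Q^\theta(s,a).$$

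If the policy is positive, this is the mean of the usual one-episode estimator

$$\hat F=\sum_t\nabla\ln\pi^\theta(S_t,A_t)\sum_{k\ge0}\gamma^kR_{t+k}.$$

For convex $\Theta$, a point $\theta$ is *stationary* for a field $G$ if $\langle G(\theta),\theta'-\theta\rangle\le0$ for all $\theta'\in\Theta$.

## 3 Problem Statement

We address three questions:

- What does $F_\gamma$ guarantee under function approximation?
- Could the gradient of some other objective guarantee the same?
- Could any other update keep this guarantee and also converge efficiently on every task?

The last two questions require a family of tasks and a definition of what an agent can estimate.

### 3.1 Probing tasks

Fix integers $m\ge2$ and $n\ge1$, and let $\lambda=(1-\gamma)/4$. The actions are $\pm1$. Each state displays one of $m$ *observations*, and the policy depends on the state only through its observation. A policy is thus a vector $x\in[-1,1]^m$, where $x_i$ is the mean action on observation $i$.

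An *architecture* is a compact parameter set $\Theta$ together with a continuous map $\theta\mapsto x(\theta)$. It may be a neural network, and $\theta$ may include the weights of a critic or a model. The *direct architecture* has $\Theta=[-0.9,0.9]^m$ and $x(\theta)=\theta$.

An episode has $mn+1$ steps, in two phases.

1. **Probe.** Each observation is displayed $n$ times, in a fixed order and with zero reward. Action $a$ produces a fresh random sign with mean $\lambda a$. The state records the time and the sum of the signs for each observation. Let $\hat x_i$ be the final sum for observation $i$, divided by $\lambda n$. Then $\hat x$ lies in a grid $\mathcal Y\subset\mathbb R^m$ of $(n+1)^m$ points.
2. **Test.** The process moves to the state $(i,c)=\ell(\hat x)$. This state displays observation $i$, pays $ca$ for action $a$, and ends the episode.

A task is specified by its *labeling* $\ell:\mathcal Y\to\{1,\dots,m\}\times\{\pm1\}$. The learning algorithm sees complete states and knows everything except $\ell$. We also write $(i,c)$ for the constant labeling with that value. The return $J_\ell(\theta)$ is the expectation of $c\,x_i(\theta)$ over the label drawn. Uniformly random actions earn $0$, which we call *chance level*.

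A task is *consistent* if there is a $b\in\{\pm1\}^m$ such that every label has the form $(i,b_i)$. Each observation then has one correct action, and the probe only decides which observation is tested. In the direct architecture, $\theta=0.9b$ is optimal at every reachable state, for every discount factor.

### 3.2 Local quantities

Fix a resolution $r\in(0,1/20]$ and put

$$q=2m\exp(-n\lambda^2r^2/2).$$

All distances in $\mathbb R^m$ between policies or grid points are in the maximum norm.

**Definition.** A family $X_\ell(\theta)$ of numbers or vectors is *$\eta$-local* if $\|X_\ell(\theta)-X_{\ell'}(\theta)\|\le\eta$ whenever $\ell$ and $\ell'$ agree at all grid points within distance $r$ of $x(\theta)$.

**Lemma 1.** *Let $g$ be any function of $\theta$ and of $N$ episodes generated by $\pi^\theta$, with $\|g\|\le B$. Then its expectation is $2BNq$-local.*

*Proof.* The signs for observation $i$ are independent with mean $\lambda x_i$. By Hoeffding's inequality,

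$$\Pr(\|\hat x-x\|_\infty>r)\le q. \tag{2}$$

Run the two tasks with the same randomness. The two batches are then identical with probability at least $1-Nq$. ∎

Thus any objective that can be estimated on-policy with subexponential $B$ and $N$ is local, with $\eta$ exponentially small in $n$. Examples include returns with any discount, entropy bonuses, squared TD errors, model prediction errors, and bonuses computed from visit counts in the batch.

## 4 $F_\gamma$ Has a Guarantee Like That of TD

The error of linear TD is at most a discount-dependent multiple of the best achievable error, in an on-policy norm [26]. That result rests on the analogue of (1). We show that (1) gives a similar bound for control, and then apply the bound to probing tasks.

Let $\Theta$ be convex. A *tangent policy* at $\theta$ is a policy of the form

$$\bar\pi=\pi^\theta+\langle\nabla\pi^\theta,v\rangle,\qquad v=t(\theta'-\theta),\quad t\ge0,\quad \theta'\in\Theta.$$

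If $\pi^\theta$ is affine in $\theta$, as with state aggregation or mixtures of fixed policies, then every policy in the class is tangent.

We say that $\bar\pi$ is *$\rho$-covered* at $\theta$ if $d^\theta P^{\bar\pi}\le\rho\,d^\theta$. By (1), this holds if $\bar\pi\le\rho\pi^\theta$. It also holds if $P(s,a,s')\le\rho P(s,a',s')$ for all $s,a,a',s'$. The condition concerns a single step. The visit counts of the two policies may still differ by a factor exponential in the episode length.

Let $V^+$ be any upper bound on the value functions being compared, such as the optimal value function.

**Lemma 2.** *If $\bar\pi$ is tangent at $\theta$ with direction $v$ and is $\rho$-covered there, then*

$$\langle F_\gamma(\theta),v\rangle\ \ge\ (1-\gamma\rho)\,\|V^+-V^\theta\|_\theta-\|V^+-V^{\bar\pi}\|_\theta .$$

*Proof.* Let $W=V^+-V^\theta\ge0$ and $\bar W=V^+-V^{\bar\pi}\ge0$. The Bellman equations give

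$$\begin{aligned}
\langle F_\gamma(\theta),v\rangle
&=\sum_s d^\theta(s)\sum_a\big(\bar\pi(s,a)-\pi^\theta(s,a)\big)Q^\theta(s,a)\\
&=d^\theta(I-\gamma P^{\bar\pi})(V^{\bar\pi}-V^\theta)\\
&=d^\theta W-\gamma d^\theta P^{\bar\pi}W-d^\theta\bar W+\gamma d^\theta P^{\bar\pi}\bar W.
\end{aligned}$$

The second term is at least $-\gamma\rho\,d^\theta W$, and the last is nonnegative. ∎

The omission of $\gamma^t$ is essential here. With that factor restored and $\gamma>0$, the visit counts satisfy $d=d_0+\gamma dP^\theta$. Outside the support of $d_0$ we then have $dP^\theta=d/\gamma$, so the margin $1-\gamma\rho$ vanishes even for $\bar\pi=\pi^\theta$.

**Theorem 1.**

*(a) Let $\gamma\rho<1$. For any differentiable parameterization, every stationary point $\theta$ of $F_\gamma$ satisfies*

$$\|V^+-V^\theta\|_\theta\le\frac1{1-\gamma\rho}\,\inf_{\bar\pi}\|V^+-V^{\bar\pi}\|_\theta,$$

*where the infimum is over the $\rho$-covered tangent policies at $\theta$.*

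*(b) Let $\gamma\rho<1$, and let $\pi^\theta$ be positive and affine on a compact convex set of diameter at most $D$. Suppose that, at every $\theta$, the policy $\pi^{\bar\theta}$ is $\rho$-covered and $\mathbb E\|\hat F\|^2\le\sigma^2$. From any $\theta_1$, run $\theta_{k+1}=\mathrm{Proj}_\Theta(\theta_k+\alpha\hat F_k)$ with $\alpha=D/(\sigma\sqrt K)$. Then*

$$\frac1K\sum_{k=1}^K\mathbb E\|V^+-V^{\theta_k}\|_{\theta_k}\le\frac1{1-\gamma\rho}\left(\frac1K\sum_{k=1}^K\mathbb E\|V^+-V^{\bar\theta}\|_{\theta_k}+\frac{D\sigma}{\sqrt K}\right).$$

*(c) If $\gamma\rho>1$, there is an MDP with an affine policy class that has a suboptimal stationary point, although the class contains an optimal policy that is $\rho$-covered everywhere.*

*Proof.* Part (a) is Lemma 2 with $\langle F_\gamma(\theta),v\rangle\le0$.

For (b), we use the standard inequality of online gradient methods [29]:

$$\|\theta_{k+1}-\bar\theta\|^2\le\|\theta_k-\bar\theta\|^2-2\alpha\langle\hat F_k,\bar\theta-\theta_k\rangle+\alpha^2\|\hat F_k\|^2 .$$

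Summing expectations gives $\sum_k\mathbb E\langle F_\gamma(\theta_k),\bar\theta-\theta_k\rangle\le D\sigma\sqrt K$. Now apply Lemma 2 with $v=\bar\theta-\theta_k$.

For (c), take states $0,\dots,H$, starting at $0$. The action *go* advances one state, or terminates from $H$. The action *stop* terminates. The only nonzero reward is $-1$, for stopping at $H$. The policy goes with probability $p\in[1/\rho,1]$ in every state, so $p=1$ is optimal and $\rho$-covered everywhere. We have $d^p(j)=p^j$ and $V^p(j)=-(\gamma p)^{H-j}(1-p)$. Hence

$$F_\gamma(p)=p^{H-1}\Big(p-(1-p)\sum_{k=1}^H\gamma^k\Big).$$

Since $1/\rho<\gamma$, this is negative at the endpoint $p=1/\rho$ when $H$ is large. That endpoint is then stationary and suboptimal. ∎

The pessimal example of [18] does not conflict with (a), because no policy in its class is good at both of the states that share the parameter.

**Corollary 1.** *On every consistent task, with the direct architecture and any initialization, the iterates of Theorem 1(b) satisfy*

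$$\frac1K\sum_{k=1}^K\mathbb E\,J_\ell(\theta_k)\ \ge\ 0.9-\frac{40\sqrt m}{(1-\gamma)^2\sqrt K}.$$

*Proof.* The transition probabilities of the two actions differ by a factor of at most $\rho=(1+\lambda)/(1-\lambda)$, and $1-\gamma\rho\ge(1-\gamma)/2$. Take $\bar\theta=0.9b$ and $V^+=\sup_\theta V^\theta$. Then $V^+=V^{\bar\theta}$ on reachable states. The test states alone contribute $0.9-J_\ell(\theta)$ to $\|V^+-V^\theta\|_\theta$. Finally, $\|\nabla\ln\pi^\theta\|\le10$ and only the last step is rewarded, so we may take $\sigma=10/(1-\gamma)$ and $D=2\sqrt m$. ∎

This bound does not depend on $n$.

The rate $O(1/\sqrt K)$ also holds for the sigmoid policy $x_i=h(\theta_i)=\tanh(\theta_i/2)$ on the corresponding box. In the proof of (b), replace the squared distance by

$$\Phi(\theta)=\sum_i\int_{\bar\theta_i}^{\theta_i}\frac{h(z)-h(\bar\theta_i)}{h'(z)}\,dz.$$

This function is smooth and does not increase under projection, and the direction $-\nabla\Phi$ gives the tangent policy $\pi^{\bar\theta}$.

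## 5 No Gradient Can Replace $F_\gamma$

The proof of Corollary 1 measures progress by the distance to $0.9b$. The agent cannot estimate this distance, because its current episodes may reveal only one coordinate of $b$. We now show that no quantity it *can* estimate will serve instead. Theorem 2 treats local objectives. Lemma 3 extends the result to objectives of which only the gradient is estimated. We then turn to random initialization and to noise.

**Theorem 2.** *Fix any architecture, and let $U_\ell$ be any $\eta$-local family of continuous objectives. There are a consistent task $\ell$ and a point $\theta_0$ with the following property. Write $x^k=x(\theta_k)$. Every sequence starting at $\theta_0$ that satisfies, for some $\kappa>0$,*

$$\|x^{k+1}-x^k\|_\infty\le r,\qquad U_\ell(\theta_{k+1})-U_\ell(\theta_k)\ge\kappa\|x^{k+1}-x^k\|_\infty^2 \tag{3}$$

*has $J_\ell(\theta_k)\le5r$ for all $k\le2\kappa r^2/\eta$.*

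*Proof.* Consider the triples $(\theta,i,c)$ with $i\in\{1,2\}$, $c\in\{\pm1\}$ and $c\,x_i(\theta)\le3r$. These are situations in which the agent does poorly on a constant task. They form a nonempty compact set, so $U_{(i,c)}(\theta)$ attains a maximum $u^*$ over them, at some $(\theta_0,i,c)$.

Let $j$ be the other element of $\{1,2\}$, and choose a sign $c'$ with $c'x^0_j\le0$. Define

$$\ell(y)=\begin{cases}(i,c)&\text{if }\|y-x^0\|_\infty\le r,\\ (j,c')&\text{otherwise.}\end{cases}$$

This task is consistent because $i\ne j$. By locality, $U_\ell(\theta_0)\ge u^*-\eta$.

Now suppose $2r<\|x(\theta)-x^0\|_\infty\le3r$. Every grid point within $r$ of $x(\theta)$ has label $(j,c')$. Also $c'x_j(\theta)\le3r$, so $(\theta,j,c')$ is one of the triples above. Therefore

$$U_\ell(\theta)\le U_{(j,c')}(\theta)+\eta\le u^*+\eta\le U_\ell(\theta_0)+2\eta. \tag{4}$$

Let $K$ be the first index with $\|x^K-x^0\|_\infty>2r$, if there is one. Steps have length at most $r$, so (4) applies to $\theta_K$. By (3) and the Cauchy–Schwarz inequality,

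$$2\eta\ge\kappa\sum_{k<K}\|x^{k+1}-x^k\|_\infty^2>\frac{4\kappa r^2}{K}.$$

Hence $K>2\kappa r^2/\eta$. Before time $K$ we have $c\,x_i^k\le5r$ and $c'x_j^k\le2r$, so the return is at most $5r$. ∎

Condition (3) is the usual sufficient increase property of ascent methods. In the direct architecture, projected gradient ascent on a smooth objective satisfies it with $\kappa=1/(2\alpha)$ for every sufficiently small step size $\alpha$. Small preconditioned steps also satisfy it, including natural gradient steps, when the projection uses the same metric.

An update rule might be a gradient without anyone being able to estimate the objective itself. The next lemma shows that such an objective is local anyway.

**Lemma 3.** *In the direct architecture, suppose $G_\ell$ is $\eta$-local and that, for every labeling $\ell$, we have $G_\ell=\nabla U_\ell$ for some continuously differentiable $U_\ell$. Then the additive constants can be chosen so that $U_\ell$ is $32\sqrt m\,(n+1)^{2m}\eta$-local.*

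*Proof.* See the appendix. ∎

**Corollary 2.** *Fix $\gamma$ and $r$, and take the direct architecture with $m=2$. Consider any update of norm at most $B$ computed from $\theta$ and $N$ on-policy episodes. Suppose its mean is the gradient of a continuously differentiable objective on every probing task. If $B$, $N$ and $1/\kappa$ are at most $e^{o(n)}$, then on some consistent task and from some initialization, every ascent (3) on that objective needs $e^{\Omega(n)}$ steps to exceed return $5r$.*

*Proof.* By Lemmas 1 and 3, the objective is $\eta$-local with $\eta=64\sqrt2\,(n+1)^4BNq=e^{-\Omega(n)}$. Apply Theorem 2. ∎

On the same task and from the same point, $\hat F$ reaches average expected return $0.8$ in $O((1-\gamma)^{-4})$ episodes. Its steps can be made arbitrarily small, so it does not succeed by jumping over the barrier.

The initialization in Theorem 2 depends on the objective. For objectives that respond steadily to reward, a single task traps nearly all initializations, and does so permanently.

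**Proposition 1.** *Take the direct architecture with $m=2$, and let $U_\ell$ be $r$-local. Suppose $u=U_{(1,+1)}$ and $w=U_{(2,+1)}$ are differentiable and $L$-Lipschitz in the maximum norm, with $L\ge1$ and $\partial(u-w)/\partial\theta_1\ge1$. Then there is a consistent task with the following property. From all but an $O(\sqrt{Lr})$ fraction of initial points, every sequence with steps of length at most $r$ and nondecreasing objective stays forever within $O(\sqrt{r/L})$ of its start.*

*Proof.* See the appendix. ∎

Noise can carry a search over a barrier. We model a noisy search by a Markov chain that preserves the Gibbs measure $e^{U_\ell}\nu$. Here $\nu$ is any fixed, finite, nonzero measure on $\Theta$, and the temperature is absorbed into $U_\ell$. Examples are the Metropolis algorithm and the Metropolis-adjusted Langevin algorithm, with bounded proposals.

**Theorem 3.** *Let $m\ge6$, fix any architecture, and let $U_\ell$ be continuous and $1$-local. For each task, take any Markov chain that preserves $e^{U_\ell}\nu$ and moves $x(\theta)$ by at most $r$ per step. Then there are a consistent task and an initial distribution such that, for every $K$,*

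$$\Pr\big(J_\ell(\theta_k)>10r+q\text{ for some }k\le K\big)\le13\,mK\,2^{-m/2}.$$

*Proof.* See the appendix. ∎

In the settings of Lemmas 1 and 3, $1$-locality and $q\le r$ hold once $n$ is a sufficiently large polynomial in $m$, $1/r$, $1/(1-\gamma)$ and $\log(BN)$. The noisy search then needs $2^{\Omega(m)}$ steps, while the number of episodes in Corollary 1 is linear in $m$.

## 6 Good Stationary Points Preclude Efficient Convergence

The main attraction of a gradient is its convergence guarantee. Stochastic gradient ascent on a smooth objective finds an approximately stationary point with polynomially many samples, on every task [8]. One might hope that some other update keeps this property and avoids the traps of Section 5. We rule this out, using a known lower bound for fixed points.

**Theorem 4 (Babichenko).** *There are absolute constants $L_0,\varepsilon_0>0$ with the following property. Suppose a randomized algorithm has query access to a map $f:[0,1]^m\to[0,1]^m$ that is $L_0$-Lipschitz in the maximum norm. If, for every such $f$, it finds a point with $\|f(z)-z\|_\infty\le\varepsilon_0$ with probability at least $2/3$, then it makes $2^{\Omega(m)}$ queries in the worst case.*

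*Proof.* See [3], which extends the deterministic bound of Hirsch, Papadimitriou and Vavasis [10]. ∎

A *residual* is any family of nonnegative numbers $\mathcal R_\ell(\theta)$ used to measure distance from stationarity. For an update with mean $G_\ell$, the usual choices are $\|G_\ell(\theta)\|$ and $\max_{\theta'\in\Theta}\langle G_\ell(\theta),\theta'-\theta\rangle$. Both are local when $G_\ell$ is.

Call a residual *$(\delta,\varepsilon)$-sound* if, on every consistent task,

$$\mathcal R_\ell(\theta)\le\delta\quad\Longrightarrow\quad J_\ell(\theta)\ge\varepsilon .$$

For small $\varepsilon$, this only asks that the update not stall at chance level on an easy task. For $F_\gamma$ in the direct architecture, the second residual is at least $\frac{1-\gamma}2(0.9-J_\ell(\theta))$ by Lemma 2. It is therefore $(\frac{1-\gamma}4,\,0.4)$-sound.

**Theorem 5.** *Fix any architecture and $\delta,\varepsilon>0$. Let $r\le\varepsilon\varepsilon_0/(L_0+1)$ and $q<1$. Suppose $\mathcal R$ is $(\delta/2)$-local and $(\delta,\varepsilon)$-sound. Then any algorithm that, on every probing task, finds a $\theta$ with $\mathcal R_\ell(\theta)\le\delta/2$ with probability at least $2/3$ uses $2^{\Omega(m)}$ episodes in the worst case. The algorithm may use any initialization, memory, behavior policies and amount of computation.*

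*Proof.* Rescale Theorem 4 to the cube $C=[-\varepsilon,\varepsilon]^m$, so that the required accuracy is $2\varepsilon\varepsilon_0$. Given $f:C\to C$, let $\Pi$ be coordinatewise clipping to $C$, and put

$$g(y)=f(\Pi y)-y.$$

This map is Lipschitz with constant $L=L_0+1$. Label each grid point $y$ with a pair $(i,c)$ such that $c\,g_i(y)=\|g(y)\|_\infty$. An episode of the resulting task $\ell$ can be simulated with one query to $f$.

Let $x=x(\theta)$, and suppose $\|g(x)\|_\infty>2Lr$. If a grid point $y$ within $r$ of $x$ has label $(i,c)$, then $c\,g_i(y)>Lr$, and so $c\,g_i(x)>0$. It follows that

$$c=\operatorname{sign}g_i(x)\qquad\text{and}\qquad c\,x_i<c\,f_i(\Pi x)\le\varepsilon. \tag{5}$$

At least one grid point lies within $r$ of $x$, by (2) and $q<1$. Let $\ell'$ agree with $\ell$ on these points and repeat one of their labels everywhere else. By (5), $\ell'$ is consistent and $J_{\ell'}(\theta)<\varepsilon$. Soundness gives $\mathcal R_{\ell'}(\theta)>\delta$, and locality then gives $\mathcal R_\ell(\theta)>\delta/2$.

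Any successful output therefore has $\|g(x)\|_\infty\le2Lr$. Clipping is nonexpansive and fixes $f(\Pi x)$, so

$$\|f(\Pi x)-\Pi x\|_\infty\le2Lr\le2\varepsilon\varepsilon_0 .$$

The algorithm has solved the problem of Theorem 4. ∎

The hard tasks in this proof need not be consistent. The point is that, near any policy that is hard to rule out as a solution, they look like consistent tasks on which the agent is doing badly, so a sound update has to keep moving. The averaged bound of Theorem 1(b) remains valid on these tasks, since it makes no claim about convergence.

## 7 Literature Review

### 7.1 The missing discount

Thomas [25] identified the omission in natural actor-critic methods. Nota and Thomas [18] proved that $F_\gamma$ is not a gradient in general. Several analyses compare it with a true gradient and show that the bias vanishes as $\gamma\to1$, with constants that depend on the mixing time or episode length [4, 17, 27]. Such comparisons cannot show that $F_\gamma$ outperforms the gradient.

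For tabular policies, global convergence under mismatched state weights was proved by Laroche and Tachet des Combes [14] and refined by Wang et al. [27]. Zhang et al. [28] observed that the uncorrected update can beat the corrected one, and attributed this to representation learning. We know of no earlier separation between $F_\gamma$ and the class of all estimable gradients.

### 7.2 Guarantees under function approximation

Standard bounds use a mismatch coefficient over the whole horizon, together with an ability to represent policy improvement steps or advantages [1, 5, 13, 22]. Theorem 1 uses a one-step coefficient and a single good comparison policy, at the cost of requiring $\gamma\rho<1$.

Its use of (1) follows Tsitsiklis and Van Roy [26], and related weighted norm arguments for policy iteration appear in Munos [15]. Applying a no-regret method to the learner's own states is the idea behind DAgger and its extension to RL [20, 21].

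### 7.3 Impossibility results

Local optima of particular objectives are well known [5]. Sutton and Barto [23, Section 11.6] ask which objectives can be learned from data, and Naik et al. [16] argue that discounted control with function approximation lacks a well-defined optimum. Our consistent tasks do have an unambiguous optimum.

Probing tasks make the data depend on the policy, as in performative prediction [19]. In that setting, Anagnostides et al. [2] prove that performatively stable points are hard to find, and Farina and Perdomo [7] show that no-regret methods yield stable mixtures. Those results concern one notion of stability, whereas Theorem 5 covers every sound local residual.

Environments that react to the agent's policy are also studied by Bell et al. [6]. Splicing together problems that a dynamic cannot distinguish is in the spirit of Hart and Mas-Colell [9]. The final step of Theorem 3 is a standard bottleneck argument [11, 12].

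## 8 Conclusions

Omitting the outer discount creates a contraction margin, and that margin yields a TD-like guarantee (Section 4). No gradient of an objective estimated on-policy has the same guarantee (Section 5). No on-policy update can keep even a weak form of it while reaching stationarity efficiently on all tasks (Section 6). In the worst case, an on-policy update must fail to be a gradient in order to do what $F_\gamma$ does.

These results have limits. The tasks are constructed, and we do not claim that this mechanism accounts for performance on any particular benchmark. For general neural policies, Theorem 1 concerns only stationary points. Section 5 treats fixed objectives estimated from the current policy, so it does not cover replay buffers or surrogates that are rebuilt during training.

## Appendix

### Proof of Lemma 3

For $y\in\mathcal Y$, let $\Theta_y=\{\theta\in\Theta:\|\theta-y\|_\infty>r\}$. We first show that any two points of $\Theta_y$ are joined within $\Theta_y$ by a polygonal path of length at most $8\sqrt m$.

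Choose a corner $z$ of $\Theta$ with $|z_j-y_j|>r$ for every $j$. Any $\theta\in\Theta_y$ has a coordinate $i$ with $|\theta_i-y_i|>r$. Move all the other coordinates to those of $z$, and then move coordinate $i$. Both segments lie in $\Theta_y$ because $m\ge2$, and each has length at most $2\sqrt m$. Joining two such paths at $z$ proves the claim.

Put $\omega=8\sqrt m\,\eta$ and $M=|\mathcal Y|$. If $\ell$ and $\ell'$ differ only at $y$, then $\|G_\ell-G_{\ell'}\|\le\eta$ on $\Theta_y$. Integrating along the paths above shows that

$$U_\ell-U_{\ell'}\text{ varies by at most }\omega\text{ on }\Theta_y. \tag{6}$$

Fix three distinct corners $z^1,z^2,z^3$ of $\Theta$. Each $\Theta_y$ contains at least two of them. Let $\mathcal Y_1$ be the set of grid points within $r$ of $z^1$, and let $\ell^\circ$ be $\ell$ with its labels on $\mathcal Y_1$ reset to $(1,+1)$. Choose the additive constants so that

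$$U_{\ell^\circ}(z^1)=0,\qquad U_\ell(z^2)=U_{\ell^\circ}(z^2).$$

The first rule fixes the constant when $\ell=\ell^\circ$, and the second fixes it otherwise. Now let $\ell$ and $\ell'$ differ only at $y$.

*Case 1: $y\in\mathcal Y_1$.* Here $\ell^\circ=\ell'^\circ$, so $U_\ell$ and $U_{\ell'}$ agree at $z^2\in\Theta_y$. By (6), they differ by at most $\omega$ on $\Theta_y$, which contains both $z^2$ and $z^3$. Resetting labels one at a time, we obtain, for every labeling,

$$|U_\ell-U_{\ell^\circ}|\le M\omega\quad\text{at }z^2\text{ and at }z^3. \tag{7}$$

*Case 2: $y\notin\mathcal Y_1$.* Here $\ell^\circ$ and $\ell'^\circ$ differ only at $y$, and their objectives both vanish at $z^1\in\Theta_y$. By (6), these objectives differ by at most $\omega$ on $\Theta_y$. One of $z^2,z^3$ lies in $\Theta_y$, and there (7) gives $|U_\ell-U_{\ell'}|\le(2M+1)\omega$. By (6) again, $|U_\ell-U_{\ell'}|\le(2M+2)\omega$ throughout $\Theta_y$.

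Finally, suppose $\ell$ and $\ell'$ agree within $r$ of $\theta$. We can turn one into the other by at most $M$ single changes, each at a point $y$ with $\theta\in\Theta_y$. Hence

$$|U_\ell(\theta)-U_{\ell'}(\theta)|\le M(2M+2)\omega\le32\sqrt m\,M^2\eta. \qquad∎$$

### Proof of Proposition 1

We may assume $Lr\le1$. Tile $\Theta$ by equal squares whose side $s$ is within a constant factor of $\sqrt{r/L}$. Call a square *good* if $|u-w|>Ls+2r$ at its center. On a good square, the minimum of the larger function exceeds the maximum of the smaller by more than $2r$.

The *depth* of a point is its distance to the boundary of its square. In each good square, give grid points of depth at most $3r$ the label of the smaller function, and give the others the label of the larger. Label all remaining grid points $(1,+1)$. Points on a shared boundary may take either label. Only $(1,+1)$ and $(2,+1)$ are used, so the task is consistent.

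In a good square, a point of depth greater than $4r$ is within $r$ only of labels of the larger function. A point of depth in $(r,2r]$ is within $r$ only of labels of the smaller. By $r$-locality, the objective is strictly higher at every point of the first kind than at every point of the second. A sequence with steps of length at most $r$ must visit a point of the second kind in order to leave the square from a point of the first kind. It therefore cannot leave without decreasing the objective.

The points of depth at most $4r$ have total area $O(r/s)$. The squares that are not good lie in $\{|u-w|\le2Ls+2r\}$. This set has area $O(Ls+r)$, because $\partial(u-w)/\partial\theta_1\ge1$. Both areas are $O(\sqrt{Lr})$. ∎

### Proof of Theorem 3

For $X\subset\mathbb R^m$, let $\mu_\ell(X)$ be the mass of $\{\theta:x(\theta)\in X\}$ under $e^{U_\ell}\nu$. By $1$-locality, if $\ell$ and $\ell'$ agree within $r$ of $X$, then $\mu_\ell(X)$ and $\mu_{\ell'}(X)$ differ by a factor of at most $e$.

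We construct two tasks, each with a starting set and a barrier. We then show that one of the two barriers has exponentially small mass relative to its starting set.

**Choosing the correct actions.** Let $T_{i,c}=\{x:c\,x_i\le8r\}$ and

$$Z=\max_{i,c}\mu_{(i,c)}(T_{i,c})>0.$$

Renumber the observations so that the maximum is attained at $(1,c_1)$. For each $b\in\{\pm1\}^m$ with $b_1=c_1$, let $O_b=\{x:b_ix_i>0\text{ for all }i\ge2\}$. These $2^{m-1}$ sets are disjoint, so

$$\sum_b\sum_{i=1}^m\mu_{(i,b_i)}(T_{i,b_i}\cap O_b)\le2mZ.$$

We can therefore fix a $b$ with

$$\sum_{i=1}^m\mu_{(i,b_i)}(T_{i,b_i}\cap O_b)\le\zeta Z,\qquad \zeta=4m2^{-m}\le\tfrac12. \tag{8}$$

Let $\phi(x)=\min_{i\ge2}b_ix_i$. This function is $1$-Lipschitz, and $O_b=\{\phi>0\}$.

**The first task.** If $b_1y_1\le9r$, set $\ell(y)=(1,b_1)$. Otherwise set $\ell(y)=(j,b_j)$, where $j\ge2$ attains the minimum in $\phi(y)$. The starting set and barrier are

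$$X=T_{1,b_1}\setminus O_b,\qquad Y=\{4r\le\phi\le5r\}.$$

All labels within $r$ of $X$ equal $(1,b_1)$, so (8) gives $\mu_\ell(X)\ge Z/(2e)$. If $\mu_\ell(Y)=0$, use this task in the last step below. Otherwise we build a second task.

**The second task.** Choose $i\ge2$ such that $X'=Y\cap\{b_ix_i\le5r\}$ has $\mu_\ell(X')\ge\mu_\ell(Y)/m$. Let $\ell'$ equal $\ell$ within $r$ of $X'$, and equal $(i,b_i)$ elsewhere. Then

$$\mu_{\ell'}(X')\ge\frac{\mu_\ell(Y)}{em}.$$

The barrier is $Y'=\{x:2r<\operatorname{dist}(x,X')\le3r\}$. On $Y'$ we have $\phi\ge r$ and $b_ix_i\le8r$, so $Y'\subset T_{i,b_i}\cap O_b$. All labels of $\ell'$ within $r$ of $Y'$ equal $(i,b_i)$, so (8) gives $\mu_{\ell'}(Y')\le e\zeta Z$.

Both tasks are consistent, and

$$\frac{\mu_\ell(Y)}{\mu_\ell(X)}\cdot\frac{\mu_{\ell'}(Y')}{\mu_{\ell'}(X')}\le2e^3m\zeta=8e^3m^22^{-m}.$$

Since $8e^3<13^2$, one of the two ratios is at most $13m2^{-m/2}$.

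**The bottleneck.** Take the task with the small ratio. Start its chain from the Gibbs measure conditioned on the starting set. By invariance, the probability of being in the barrier at any given step is at most that ratio. The starting set and barrier are disjoint, so the chain reaches the barrier within $K$ steps with probability at most $13mK2^{-m/2}$.

It remains to bound the return before the barrier is reached. Steps have length at most $r$, so the chain cannot jump over the barrier. In the first task it therefore has $\phi(x)<4r$. In the second it stays within $2r$ of $X'$, so $\phi(x)\le b_ix_i\le7r$. Consider the label of any grid point $y$ within $r$ of $x$.

- If it is $(1,b_1)$, then $b_1y_1\le9r$, so $b_1x_1\le10r$.
- If it is $(j,b_j)$ with $j$ attaining $\phi(y)$, then $b_jx_j\le\phi(x)+2r\le9r$.
- If it is the outer label $(i,b_i)$ of the second task, then $b_ix_i\le7r$.

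In each case the expected test reward is at most $10r$. By (2), the return is at most $10r+q$. ∎

## References

[1] A. Agarwal, S. Kakade, J. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.

[2] I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm, and J. Yan. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.

[3] Y. Babichenko. Query complexity of approximate Nash equilibria. *Journal of the ACM*, 2016.

[4] J. Baxter and P. Bartlett. Infinite-horizon policy-gradient estimation. *JAIR*, 2001.

[5] J. Bhandari and D. Russo. Global optimality guarantees for policy gradient methods. arXiv:1906.01786, 2019.

[6] J. Bell, L. Linsefors, C. Oesterheld, and J. Skalse. Reinforcement learning in Newcomblike environments. *NeurIPS*, 2021.

[7] G. Farina and J. C. Perdomo. The stability of online algorithms in performative prediction. arXiv:2602.24207, 2026.

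[8] S. Ghadimi, G. Lan, and H. Zhang. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. *Mathematical Programming*, 2016.

[9] S. Hart and A. Mas-Colell. Uncoupled dynamics do not lead to Nash equilibrium. *American Economic Review*, 2003.

[10] M. Hirsch, C. Papadimitriou, and S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 1989.

[11] M. Jerrum. Large cliques elude the Metropolis process. *Random Structures & Algorithms*, 1992.

[12] D. Levin and Y. Peres. *Markov Chains and Mixing Times*, second edition. AMS, 2017.

[13] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

[14] R. Laroche and R. Tachet des Combes. Dr Jekyll and Mr Hyde: The strange case of off-policy policy updates. *NeurIPS*, 2021.

[15] R. Munos. Error bounds for approximate policy iteration. *ICML*, 2003.

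[16] A. Naik, R. Shariff, N. Yasui, H. Yao, and R. Sutton. Discounted reinforcement learning is not an optimization problem. arXiv:1910.02140, 2019.

[17] C. Nota. On the convergence of discounted policy gradient methods. arXiv:2212.14066, 2022.

[18] C. Nota and P. Thomas. Is the policy gradient a gradient? *AAMAS*, 2020. arXiv:1906.07073.

[19] J. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. *ICML*, 2020.

[20] S. Ross and J. A. Bagnell. Reinforcement and imitation learning via interactive no-regret learning. arXiv:1406.5979, 2014.

[21] S. Ross, G. Gordon, and J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*, 2011.

[22] B. Scherrer and M. Geist. Local policy search in a convex space and conservative policy iteration as boosted policy search. *ECML PKDD*, 2014.

[23] R. Sutton and A. Barto. *Reinforcement Learning: An Introduction*, second edition. MIT Press, 2018.

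[24] R. Sutton, D. McAllester, S. Singh, and Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. *NeurIPS*, 2000.

[25] P. Thomas. Bias in natural actor-critic algorithms. *ICML*, 2014.

[26] J. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 1997.

[27] W. Wang, X. Zhou, J. He, and X. Duan. Analysis of on-policy policy gradient methods under the distribution mismatch. arXiv:2503.22244, 2025.

[28] S. Zhang, R. Laroche, H. van Seijen, S. Whiteson, and R. Tachet des Combes. A deeper look at discounting mismatch in actor-critic algorithms. *AAMAS*, 2022.

[29] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
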